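# The Cost of Preconfiguration in the Network Restoration Problem: A Doubly Logarithmic Bound for Self-Intersecting Trails

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network restoration problem, we buy spare capacity so that the traffic on any single failed edge can be rerouted between its end nodes. The cutset formulation lets every node reconfigure after a failure. Faster systems connect the spare channels in advance, so that only the two end nodes act. We bound the cost of this restriction for linear costs, integer demands and facilities of unit capacity, allowing restoration routes to revisit intermediate nodes. On every network with $m$ edges, some integral preconfigured design costs $O(\log\log m)$ times the linear relaxation of the cutset formulation. The factor is constant if bandwidth is divisible and, for every threshold, the edges with demand above it form a connected subgraph. In contrast, designs in which each structure supplies at most two routes per failure, such as $p$-cycles, can lose a factor $\Omega(\log m)$ on planar networks. The main upper bound rests on a new theorem on packing connected subgraphs along a Gomory–Hu tree.

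## 1. Introduction

A carrier that protects a fiber network wants low cost and fast recovery. Mesh restoration is economical because one spare channel can serve different routes in different failures. However, the nodes along those routes must learn of the failure and change their cross-connections. A ring recovers quickly because its channels are already connected, but it usually needs more capacity. How much of the economy of a mesh can we keep if intermediate nodes never switch?

Magnanti and Wang [16] study the mesh problem through a cutset formulation. They derive a family of facets and obtain the convex hull for parallel path networks. Balakrishnan, Magnanti, Sokol and Wang [2] develop further polyhedral and computational results. Chekuri et al. [6] give approximation algorithms for allocating backup capacity. These models do not require cross-connections to be fixed in advance.

Grover and Stamatelakis [9] introduced preconfigured cycles, or $p$-cycles, and found experimentally that they come close to mesh efficiency. They supported this finding by counting the routes that a pattern can supply per spare channel [18]. Chow, Chudak and Ffrench [7] observed that fixed cross-connections produce trails, which need not be cycles. They asked whether such trails retain the efficiency of a mesh, and gave experimental evidence that they do. We know of no earlier sublogarithmic bound on the worst-case loss.

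We prove that the loss is $O(\log\log m)$ on every network with $m$ edges, under single failures and line restoration, provided routes may revisit intermediate nodes (Theorem 5.1). The design is integral, and the benchmark is the linear relaxation of the formulation in [16]. The construction also yields a simultaneous form of Menger's theorem. After multiplying capacities by $O(\log\log m)$, one fixed weighted family of closed walks supplies every pair of nodes with its original maximum flow value, using only contiguous pieces of the walks (Corollary 5.5).

The saving comes from walks that supply many routes for the same failure. If each walk may supply at most $h$ routes, the worst-case loss is $\Omega(\log m/\log h)$ (Theorem 6.1). For $2\le h\le m$, our upper bound matches this up to the factor $\log\log m$. For $h=2$ the worst-case loss is $\Theta(\log m)$.

Several ingredients have precedents. Bang-Jensen, Frank and Jackson [3] pack trees around a single root, and Blauth and Nägele [4] obtain such a packing by undoing splitting-off operations. We adapt that method to a whole Gomory–Hu tree. Sampling over nested time windows at a doubly logarithmic rate was used by Bosman and Olver [5] for inventory routing with a single depot. Our repair step uses the girth argument of Awerbuch, Azar and Bartal [1]. The lower bound modifies the diamond graphs of Imase and Waxman [10]. Könemann et al. [13] use a different recursive planar construction for a related question about random forests.

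Section 2 defines the models. Section 3 proves the packing theorem, and Section 4 turns packings into closed walks. Sections 5 and 6 establish the upper and lower bounds, and Section 7 states what remains open.

## 2. Problem Description

### 2.1. Problem assumptions

Let $G=(N,E)$ be a connected network without loops, with parallel edges allowed, and with at most $m$ edges, where $m\ge4$. We make the following assumptions.

1. Edge $e$ carries an integer demand $d_e\ge0$, and no bridge has positive demand.
2. Failures affect one edge, whose demand must then be rerouted between its end nodes.
3. A spare channel on edge $e$ has unit capacity and costs $c_e\ge0$. There is no existing spare capacity and no routing cost.
4. The channels are connected in advance into closed walks. After a failure, only the ends of the failed edge may change their connections.
5. A restoration route may pass through an intermediate node or an edge more than once, using different channels.

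Requiring closed walks costs at most a factor of two, since an open walk can be traversed out and back. Assumption 5 is a relaxation discussed in [7], whose experiments use simple routes. Remark 1 shows that our bounds need it.

### 2.2. Two models

A *cutset* is the set $\delta(S)$ of edges with exactly one end in a node set $S$. For $y\in\mathbb R_+^E$, write $y(F)=\sum_{e\in F}y_e$ and $cy=\sum_e c_ey_e$. Let $\lambda_y(u,v)$ be the least value of $y(K)$ over cutsets $K$ separating $u$ from $v$. We write $\log$ for the binary logarithm. All implied constants are absolute.

The linear relaxation of the mesh formulation in [16] is

$$Z=\min\{cy:\ y\ge0,\ \ y(K\setminus\{e\})\ge d_e\text{ for every cutset }K\text{ and }e\in K\}.\tag{2.1}$$

Let $P$ be a closed walk that traverses each edge $e$ exactly $t_e(P)$ times. Its cost is $c(P)=\sum_ec_et_e(P)$. For distinct nodes $u$ and $v$, list the visits of $P$ to these two nodes in cyclic order. Whenever consecutive entries differ, the part of $P$ between them is a *segment*. Let $A_{uv}(P)$ be the number of segments. This number is even, and it is positive exactly when $P$ visits both nodes.

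Different segments share no channel. If $e=\{u,v\}$, each traversal of $e$ is a segment by itself, and all other segments avoid $e$. Thus, when $e$ fails, $P$ supplies

$$R_e(P)=A_{uv}(P)-t_e(P)\tag{2.2}$$

restoration routes.

A *design* $x$ gives positive bandwidths $x_P$ to finitely many closed walks. Its *capacity* on edge $e$ is $\sum_Px_Pt_e(P)$. For $h\in\{2,3,\dots,\infty\}$, we consider the following model.

**Model (PRE$_h$)**

$$\text{Minimize }\sum_Px_P\,c(P)\quad\text{subject to}\quad\sum_Px_P\min\{h,R_e(P)\}\ge d_e\ \text{ for all }e\in E.\tag{2.3}$$

Let $Z_h$ be the infimum over all designs, and $Z_h^I$ the infimum over integral designs. A simple cycle supplies one route to each of its edges and two to each chord, so the model with $h=2$ includes all $p$-cycle designs. The capacity vector of any solution of (2.3) is feasible in (2.1). Hence $Z\le Z_h\le Z_h^I$.

**Example 2.1.** Consider the two-node network with parallel edges studied in [16]. A closed walk with $y_e$ traversals of edge $e$ and $Y$ traversals in all has $Y$ segments. The condition $R_e\ge d_e$ becomes $y_e\le Y-d_e$, which is the constraint used in [16]. Scaling an optimal solution of (2.1) to even integers shows that $Z_\infty=Z$ for this network.

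**Remark 1.** Take a star with $k$ spokes of cost 1 and demand 0. Join every two leaves by an edge of cost $k^2$ and demand 1. Then $Z\le k$. Suppose routes must be simple paths. If the expensive edges have total capacity at least $1/2$, the design costs at least $k^2/2$. Otherwise each pair of leaves needs bandwidth $1/2$ on its own cross-connections at the center, and the design costs at least $k(k-1)/2$. Without Assumption 5, the loss can therefore be $\Omega(\sqrt m)$.

## 3. A New Packing Theorem

For a multigraph $M$, let $\lambda_M(u,v)$ be the least number of edges in a cutset separating $u$ from $v$. A *cut tree* is a tree $T$ on the nodes of $M$ such that deleting any tree edge $\{u,v\}$ leaves the two sides of a minimum $u$–$v$ cut of $M$. Gomory and Hu [8] showed that cut trees exist, also for capacitated graphs. The connectivity of any pair is the least connectivity of a tree edge on the path between them.

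We use the splitting-off theorem of Lovász [14] (see also Mader [15]). Suppose all degrees are even and $s$ is a node. Then the edges at $s$ can be paired so that the following operation preserves the connectivity of every two other nodes: replace each pair $\{s,a\},\{s,b\}$ by a *new edge* $\{a,b\}$, discard loops, and delete $s$.

**Theorem 3.1.** *Let $M$ be a loopless multigraph with even degrees, and let $T$ be a cut tree of $M$. Then $M$ has edge-disjoint connected subgraphs such that, for every tree edge $\{u,v\}$, at least $\lambda_M(u,v)/2$ of them contain both $u$ and $v$.*

**Proof.** Root $T$, and let $T_v$ consist of $v$ and its descendants. For a subgraph $H$, let $H[T_v]$ be the subgraph of $H$ induced by its nodes in $T_v$. Call $H$ *aligned* if

(i) its node set induces a subtree of $T$; and

(ii) $H[T_v]$ is connected for every node $v$ of $H$.

Applying (ii) to the highest node shows that an aligned subgraph is connected. We construct aligned subgraphs by induction on the number of nodes. The case of one node is trivial.

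Choose a deepest node $p$ that has children. Each child $a$ is a leaf, so its degree in $M$ is $\lambda_M(a,p)$. Let $s$ be a child of least degree, say $2k$. Split off $s$ to obtain $M'$, and put $T'=T-s$.

For an edge $f$ of $T'$, let $S$ be the side of $T-f$ that does not contain $p$. Splitting reduces $|\delta(S)|$ by twice the number of pairs $\{s,a\},\{s,b\}$ with $a,b\in S$. This cut was minimum and connectivities are preserved, so there is no such pair. Two facts follow. First, $T'$ is a cut tree of $M'$. Second, for every pair, the tree path from $a$ to $b$ contains $p$.

Call an edge $\{s,a\}$ *inner* if $a\in T'_p$, that is, if $a$ is $p$ or a sibling of $s$. By the second fact, each of the $k$ pairs includes an inner edge.

Take the aligned subgraphs of $M'$ given by induction. Those without new edges are aligned subgraphs of $M$. Suppose $H'$ has $j\ge1$ new edges, of which $j'$ have both ends in $T'_p$. By (i), $H'$ contains $p$. Deleting these $j'$ edges from $H'[T'_p]$ leaves at most $j'+1$ components, each containing an end of a new edge of $H'$.

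Add $s$, and replace the $j$ new edges by their $2j$ original edges. Exactly $j+j'$ of these are inner. Keep one inner edge into each component and release the other inner edges. At least $j-1$ edges are released.

The resulting subgraph $H$ satisfies (i), and $H[T_p]$ is connected. Let $v$ be a proper ancestor of $p$ in $H$. The ends of each new edge of $H'[T'_v]$ remain connected in $H[T_v]$, because $H[T_p]$ contains $s$ and we kept every edge that is not inner. Thus (ii) holds at $v$. It is trivial at $s$, and for the remaining nodes $v$ the subgraph induced on $T_v$ has not changed. So $H$ is aligned.

A pair that was discarded, or whose new edge belongs to no subgraph, also leaves an inner edge unused. Consequently, if $k'$ subgraphs now contain $s$, at least $k-k'$ inner edges are unused.

While fewer than $k$ subgraphs contain $s$, take an unused inner edge $\{s,a\}$. If $a=p$, make this edge a new subgraph. Otherwise, at least $\lambda_M(a,p)/2\ge k$ subgraphs contain $a$ and $p$. One of them misses $s$, and we add $s$ and the edge to it. Both operations preserve alignment.

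At the end, at least $k$ subgraphs contain $s$, and all of these contain $p$. No subgraph has lost a node, so the requirements for the edges of $T'$ still hold. ■

**Corollary 3.2.** *Let $y\ge0$ be rational, with cut tree $T$. There are $\varepsilon>0$ and connected subgraphs $H_1,H_2,\dots$ of $G$, finite in number, such that*

(i) *each edge $e$ lies in at most $y_e/\varepsilon$ of them; and*

(ii) *the ends of each tree edge $\{u,v\}$ lie together in at least $\lambda_y(u,v)/(2\varepsilon)$ of them.*

**Proof.** Choose $\varepsilon$ so that all $y_e/\varepsilon$ are even integers. Apply Theorem 3.1 to the multigraph with $y_e/\varepsilon$ copies of each edge $e$. ■

## 4. From Packings to Closed Walks

The subgraphs of Corollary 3.2 serve only pairs that are adjacent in the cut tree. To serve all pairs, we place the subgraphs in time slots and join them in an order determined by the slots. Time is only a device for this construction. The resulting walks are static.

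### 4.1. Splicing a schedule

A *schedule* assigns a finite multiset of edges to each of $2^J$ slots. Its cost is the total cost of all assigned copies. For $0\le j\le J$, divide the slots into $2^j$ equal consecutive blocks, the *windows of order $j$*. A window *joins* $u$ and $v$ if its edges contain a $u$–$v$ path.

**Lemma 4.1.** *For every schedule there is a random collection of closed walks, traversing each scheduled copy exactly twice, with the following property. For any distinct $u,v$ and any $j$, if $g$ windows of order $j$ join $u$ and $v$, then $\sum_PA_{uv}(P)\ge g$ with probability at least $1/2$.*

**Proof.** To *splice* two closed walks at a common node $w$, open each at a visit to $w$, reverse the second with probability $1/2$, and concatenate them.

Start with an out-and-back walk for every scheduled copy. Process the orders $J,J-1,\dots,0$ in turn. Within each window of the current order, splice walks until no two share a node. The node sets of the walks do not depend on the coins, so we fix the sequence of splices in advance.

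Fix $u$ and $v$. Call a walk *full* if it visits both, and put

$$\Phi=\sum_{P\text{ full}}\bigl(A_{uv}(P)-1\bigr).$$

After order $j$ has been processed, the walks in each window of that order correspond to its connected components. There are then $g$ full walks, so $\Phi\ge g$.

Consider a later splice. Write each of the two walks as a sequence of nodes from $w$ to $w$, in the chosen direction, and erase all nodes other than $u$ and $v$. If either word is empty, the total number of segments is unchanged. Otherwise, let $f_i$ and $l_i$ be the first and last letters of word $i$. The total changes by

$$[l_1\ne f_2]+[l_2\ne f_1]-[l_1\ne f_1]-[l_2\ne f_2],$$

where brackets denote indicators. This number is even. It is negative only if it equals $-2$, which requires $l_1\ne f_1$, $l_2\ne f_2$ and $l_1=f_2$. In that case both walks are full, and the opposite direction gives a change of zero.

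Hence a splice involving at most one full walk cannot decrease $\Phi$. Before splicing two full walks, designate a direction that loses no segments. Let $\xi=1$ if the coin selects it, and $\xi=-1$ otherwise. The number of full walks drops by one, so $\Phi$ changes by at least $\xi$.

The number of splices of two full walks is fixed, and their signs $\xi$ are independent and uniform. By symmetry, their sum is nonnegative with probability at least $1/2$. In that event, $\sum_PA_{uv}(P)\ge\Phi\ge g$ at the end. ■

### 4.2. Constructing schedules

Random sampling leaves some pairs unjoined. The next two lemmas bound the cost of repairing them.

**Lemma 4.2.** *Let $y\ge0$ and $b\ge2$. For $j=0,1,\dots$, put $y^{(j)}_e=\min\{y_e,b^{j+1}\}$ if $y_e\ge b^j/(2m)$, and $y^{(j)}_e=0$ otherwise. Then*

(i) *if $F\subseteq E$, $b^j\le\theta\le b^{j+1}$ and $y(F)\ge\theta$, then $y^{(j)}(F)\ge\theta/2$; and*

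(ii) $\sum_jy^{(j)}\le(4+\log_b2m)\,y$.

**Proof.** Part (i) is immediate if an edge of $F$ has $y_e\ge b^{j+1}$. Otherwise the only loss comes from the edges set to zero, and it is at most $b^j/2$.

For (ii), fix $e$. The terms with $b^{j+1}\le y_e$ sum to at most $2y_e$. Every other nonzero term equals $y_e$ and has $y_e/b<b^j\le2my_e$. There are at most $2+\log_b2m$ such terms. ■

**Lemma 4.3.** *Suppose $\lambda_y(u_i,v_i)\ge1$ for $i=1,\dots,k$, where $k\le m$. There are sets $B_i\subseteq E$ with $\sum_ic(B_i)=O(\log^2m)\,cy$ such that $B_i$, together with artificial edges $\{u_l,v_l\}$ for $l<i$, connects $u_i$ to $v_i$.*

**Proof.** Choose each $B_i$ to have least cost, say $\beta_i$. Measure distances in $G$ with edge lengths $c$.

Suppose the nodes of a set $X$ are pairwise more than $2r$ apart, and each is an end of a listed pair whose distance is at least $r$. For $w\in X$ and $0\le\sigma<r$, the ball of radius $\sigma$ about $w$ has a cutset of capacity at least 1. Integrate over $\sigma$ and sum over $w$. By the triangle inequality, edge $e$ is counted for a total length of at most $c_e$. Therefore

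$$r|X|\le cy.\tag{4.1}$$

Taking $X=\{u_i\}$ and $r=\beta_i$ gives $\beta_i\le cy$.

Fix $\tau>0$, and suppose $I=\{i:\beta_i\ge\tau\}$ is nonempty. Put $\gamma=2\lceil\log|N|\rceil$ and $r=\tau/(5\gamma)$. Among the ends of the pairs in $I$, choose a maximal set $X$ with pairwise distances greater than $2r$. Map each end to a member of $X$ within distance $2r$. The pairs in $I$ become the edges of a multigraph on $X$.

This multigraph has no cycle of length at most $\gamma$, counting loops and parallel pairs as cycles. Otherwise, the pair with the largest index on the cycle could be connected through the other pairs at cost at most $4r\gamma<\tau$.

A simple graph on $X$ with at least $2|X|$ edges has a subgraph of minimum degree at least three, and hence a cycle of length at most $\gamma$. So $|I|<2|X|\le10\gamma\,cy/\tau$, by (4.1). Consequently,

$$\sum_i\beta_i\le\int_0^{cy}\min\{k,\ 10\gamma\,cy/\tau\}\,d\tau\le(1+10\gamma\ln k)\,cy.\qquad■$$

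Suppose that some pairs of nodes have requirements $r_{uv}\ge1$. A *trial* is a random finite collection of closed walks, with finitely many outcomes, such that each of these pairs satisfies

$$\Pr\Bigl[\sum_PA_{uv}(P)\ge r_{uv}/4\Bigr]\ge1/4.\tag{4.2}$$

When the event in (4.2) occurs, the trial *succeeds* for that pair. The cost of an outcome is the total cost of its walks.

**Proposition 4.4.** *If $y\ge0$ is rational and $\lambda_y(u,v)\ge r_{uv}\ge1$ for all the given pairs, then there is a trial of expected cost $O(\log\log m)\,cy$.*

**Proof.** Let $T$ be a cut tree for $y$. A tree edge has *level* $j\ge0$ if the connectivity of its ends lies in $[2^j,2^{j+1})$. We ignore tree edges of connectivity less than 1.

Order the tree edges of each level arbitrarily. By Lemma 4.2 with $b=2$, we can apply Lemma 4.3 to level $j$ with capacities $y^{(j)}/2^{j-1}$. This gives sets $B_f$ satisfying

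$$\sum_j2^j\sum_{f\text{ of level }j}c(B_f)=O(\log^2m)\sum_jcy^{(j)}=O(\log^3m)\,cy.\tag{4.3}$$

Take $\varepsilon$ and the subgraphs $H_i$ from Corollary 3.2. Let $\kappa=6\ln\log m$. Choose $J$ at least as large as every level, with $2^J\ge\kappa\varepsilon$. Place each $H_i$ in each slot independently with probability $\kappa\varepsilon2^{-J}$. The expected cost is at most $\kappa\,cy$.

Consider a tree edge $f$ of level $j$ and a window of order $j$. The window has $2^{J-j}$ slots, and at least $2^j/(2\varepsilon)$ subgraphs contain both ends of $f$. The probability that none of them is placed in the window is at most $e^{-\kappa/2}=(\log m)^{-3}$. Whenever this happens, add $B_f$ to the first slot of the window. By (4.3), all these additions have expected cost $O(cy)$.

By induction along the ordering of level $j$, every window of order $j$ now joins the ends of every tree edge of that level. It also joins the ends of tree edges of higher level, since it contains windows of every higher order.

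If $2^j\le r_{uv}<2^{j+1}$, all edges on the tree path from $u$ to $v$ have level at least $j$. Thus all $2^j>r_{uv}/2$ windows of order $j$ join $u$ and $v$. Lemma 4.1 gives a trial at twice the cost of the schedule. ■

No repair is needed when all pairs are well connected to one node. We set $\lambda_y(\rho,\rho)=\infty$.

**Proposition 4.5.** *Suppose $y\ge0$ is rational and some node $\rho$ satisfies $\min\{\lambda_y(\rho,u),\lambda_y(\rho,v)\}\ge r_{uv}\ge1$ for all the given pairs. Then there is a trial of expected cost at most $12\,cy$.*

**Proof.** By the theorem of Bang-Jensen, Frank and Jackson [3], a digraph with equal indegree and outdegree at each node has arc-disjoint arborescences rooted at $\rho$ with the following property: each other node lies in at least as many of them as its arc-connectivity from $\rho$.

Choose $\varepsilon$ so that $y/\varepsilon$ is integral, and apply this theorem with $y_e/\varepsilon$ arcs in each direction on every edge $e$. We obtain trees containing $\rho$, of total cost at most $2cy/\varepsilon$, with each $v\ne\rho$ in at least $\lambda_y(\rho,v)/\varepsilon$ of them.

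For sufficiently large $J$, place each tree in each slot independently with probability $3\varepsilon2^{-J}$. The expected cost is at most $6cy$. If $2^j\le r_{uv}<2^{j+1}$, a window of order $j$ fails to join $u$ and $v$ with probability at most $2e^{-3}<1/4$. By Markov's inequality, with probability at least $1/2$, at least $2^{j-1}>r_{uv}/4$ windows join them. Now apply Lemma 4.1. ■

## 5. The Cost of Preconfiguration

**Theorem 5.1.** *Under the assumptions of Section 2.1, every network satisfies*

$$Z_\infty^I=O(\log\log m)\,Z.$$

*More generally, for every integer $h\ge2$,*

$$Z_h^I=O\Bigl(\Bigl(1+\frac{\log m}{\log h}\Bigr)\log\log m\Bigr)Z.\tag{5.1}$$

*In addition, $Z_2^I=O(\log m)\,Z$.*

The proof needs three lemmas. The first two account for the segments that the failure itself destroys, and the third handles small demands. Throughout, let

$$q=\lceil32\ln4m\rceil.$$

We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

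**Lemma 5.2.** *If a rational vector $y$ is feasible in (2.1), there is a design of simple cycles whose capacity $w$ satisfies $d_e\le w_e\le\max\{y_e,d_e\}$ for all $e$. This design satisfies (2.3) for every $h$.*

**Proof.** Call $w\ge0$ *balanced* if $w_e\le w(K\setminus\{e\})$ for every cutset $K$ and $e\in K$. Seymour [17] proved that a rational vector is balanced if and only if it is a nonnegative combination of simple cycles.

For each edge $e$, the max-flow min-cut theorem gives a rational flow of value $d_e$ between its ends in $G-e$, within the capacities $y$. Decompose the flow into simple paths and close each path with $e$. The resulting capacity vector $w^e$ is balanced, has $w_e^e=d_e$, and is at most $y$ elsewhere.

The coordinatewise maximum $w$ of the vectors $w^e$ is again balanced, and it lies within the stated bounds. Apply Seymour's theorem to $w$. Every simple cycle through $e$ has $R_e=1$. ■

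**Lemma 5.3.** *Let a rational vector $y$ be feasible in (2.1). Suppose a design $x$ with capacity $z$ satisfies*

$$\sum_Px_P\min\{h,A_{uv}(P)\}\ge2d_e\quad\text{for all }e=\{u,v\}\in E.\tag{5.2}$$

*Then adding cycles of capacity at most $y+z$ makes $x$ satisfy (2.3). If every positive demand is at least $q$, we can instead add an integral design of cost at most $4(cy+cz)$.*

**Proof.** By (2.2), $\min\{h,R_e(P)\}\ge\min\{h,A_{uv}(P)\}-t_e(P)$. Hence $x$ already restores every edge with $z_e\le d_e$. Set the demands of these edges to zero. The remaining demand vector is at most $z$, so Lemma 5.2 proves the first assertion.

For the second, double the bandwidth of each added cycle. Round the results independently to adjacent integers, preserving their means. An edge with positive remaining demand has expected coverage at least $2d_e\ge2q$. Its coverage is less than $d_e$ with probability at most $e^{-q/4}\le1/(4m)$. The cost exceeds $4(cy+cz)$ with probability at most $1/2$. Some outcome therefore meets all the conditions. ■

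**Lemma 5.4.** *Let $E'\subseteq E$ and $y\ge0$. Suppose $y(K\setminus\{e\})\ge1$ for every $e\in E'$ and every cutset $K$ containing $e$. Then there are closed walks of total cost at most $28\,cy$ such that each $e\in E'$ has $R_e\ge1$ on one of them.*

**Proof.** Truncating each $y_e$ at 1 preserves the hypothesis. We use Jain's theorem [12]: if a vector in $[0,1]^E$ meets given integer edge-connectivity requirements between pairs of nodes, then some subgraph meets them at no more than twice its cost.

First take a forest $F$ of cost at most $2cy$ that connects the ends of every edge in $E'$. Walk around each of its trees, using every edge twice. These walks cost at most $4cy$ and serve $E'\setminus F$.

Next raise $y$ to 1 on $F$. The new vector costs at most $3cy$ and gives connectivity at least 2 to the ends of each edge in $E'\cap F$. Jain's theorem gives a subgraph $H$ of cost at most $6cy$ meeting these requirements. Each edge of $E'\cap F$ lies on a cycle of $H\cup F$.

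By Jaeger's theorem [11], the edges of a graph that are not bridges can be covered by three subgraphs with even degrees. Apply this to $H\cup F$ and decompose the three subgraphs into simple cycles. These cycles cost at most $24cy$ and serve $E'\cap F$. ■

**Proof of Theorem 5.1.** Let $y$ be a rational optimal solution of (2.1), and let $E_j=\{e:2^j\le d_e<2^{j+1}\}$.

For the bound on $Z_2^I$, use Lemma 4.2 with $b=2$. Apply Lemma 5.4 to $E_j$ and $y^{(j)}/2^{j-1}$, and give the resulting walks bandwidth $2^{j+1}$. The total cost is at most $112\sum_jcy^{(j)}=O(\log m)Z$.

The bound on $Z_\infty^I$ follows from (5.1) with $h=m$. To prove (5.1), we build separate designs for small and large demands and add them.

*Case 1. Demands less than $q$.* These edges belong to $O(\log q)=O(\log\log m)$ of the sets $E_j$. For each such set, apply Lemma 5.4 to $y/2^j$ and use bandwidth $2^{j+1}$. Each set costs at most $56Z$.

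*Case 2. Demands at least $q$.* Set all other demands to zero. Apply Lemma 4.2 to $\hat y=y/q$ with $b=h$. Let block $j$ consist of the edges with $h^j\le d_e/q<h^{j+1}$. Under the capacities $2\hat y^{(j)}/h^j$, the ends of such an edge have connectivity at least

$$r_e=\frac{d_e}{qh^j}\in[1,h).$$

For each block, take $q$ independent trials from Proposition 4.4 with these capacities and requirements. For parallel edges in a block, use the largest requirement. Give every walk bandwidth $64h^j$. The expected total cost is

$$O(\log\log m)\;q\sum_jc\hat y^{(j)}=O\bigl((4+\log_h2m)\log\log m\bigr)Z.$$

Fix an edge $e=\{u,v\}$ in block $j$. Except with probability $e^{-q/32}\le1/(4m)$, at least $q/8$ of the trials succeed for it. Since $r_e<h$, each successful trial has $\sum_P\min\{h,A_{uv}(P)\}\ge r_e/4$. The left side of (5.2) is then at least

$$64h^j\cdot\frac q8\cdot\frac{r_e}4=2d_e.$$

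Thus (5.2) holds for all edges with probability at least $3/4$. The cost exceeds twice its expectation with probability at most $1/2$. Choose an outcome that satisfies (5.2) and costs at most twice the expectation, and complete it by the second assertion of Lemma 5.3. ■

With divisible bandwidth, the bound holds edge by edge and for all pairs of nodes at once.

**Corollary 5.5.** *For every rational $y\ge0$, there is a design with real bandwidths and capacity at most $O(\log\log m)\,y$ such that*

$$\sum_Px_PA_{uv}(P)\ge\lambda_y(u,v)\quad\text{for all distinct }u,v\in N.\tag{5.3}$$

*If $y$ is feasible in (2.1), some solution of Model (PRE$_\infty$) has capacity at most $O(\log\log m)\,y$.*

**Proof.** Delete the edges with $y_e=0$ and treat each component separately. By scaling, assume that all connectivities are at least 1.

Take any cost vector $c\ge0$ and apply Proposition 4.4 with $r=\lambda_y$. Give the walks of each outcome a bandwidth equal to 16 times its probability. This design satisfies (5.3) and costs at most $\alpha\,cy$, where $\alpha=O(\log\log m)$ does not depend on $c$.

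The capacity vectors of designs satisfying (5.3) form a convex set. Suppose this set misses $\{z:z_e<2\alpha y_e\text{ for all }e\}$. A separating hyperplane then gives a nonzero $c\ge0$ for which every such design costs at least $2\alpha\,cy$, a contradiction.

For the last assertion, double the design and apply Lemma 5.3. ■

Call the demands *single-peaked* if, for every $\theta>0$, the edges with $d_e\ge\theta$ form a connected or empty subgraph. This describes a network with nested, connected backbones.

**Theorem 5.6.** *If the demands are single-peaked, then $Z_\infty=O(Z)$. If in addition every positive demand is at least $q$, then $Z_\infty^I=O(Z)$.*

**Proof.** Multiplying the demands by $q$ shows that the second assertion implies the first.

Let $\rho$ be an end of an edge of largest demand, and let $y$ be a rational optimal solution of (2.1). The ends of an edge $e$ with $d_e>0$ are connected to $\rho$ through edges of demand at least $d_e$. Every cutset separating either end from $\rho$ contains such an edge, and so has capacity at least $d_e$.

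Take $q$ independent trials from Proposition 4.5, with capacities $y/q$ and requirements $d_e/q$, and give each walk bandwidth 64. The expected cost is $O(Z)$. As in Case 2 above, some outcome of cost $O(Z)$ satisfies (5.2) with $h=\infty$. Lemma 5.3 completes the design. ■

## 6. A Lower Bound for $p$-Cycles

We now show that a walk must be allowed to supply many routes, even for planar networks with single-peaked demands.

**Theorem 6.1.** *For every integer $D\ge1$, there is a planar network with fewer than $2\cdot4^D$ edges and single-peaked demands such that $Z>0$ and*

$$Z_h\ge\frac{D}{8\lfloor\log h\rfloor}\,Z\quad\text{for every integer }h\ge2.$$

**Proof.** We define gadgets with an ordered pair of terminals $(p,p')$. A gadget of order 0 is a *base edge*, with cost 1 and demand 0. A gadget of order $i\ge1$ has two middle nodes $a,b$ and consists of

- four gadgets of order $i-1$, its *sides*, with terminals $(p,a)$, $(a,p')$, $(p,b)$ and $(b,p')$;
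- an edge $\{a,b\}$ of cost $2^i$ and demand $2^i$; and
- an edge $\{p,a\}$ of cost $2^{i-1}$ and demand $2^i$.

The network is one gadget of order $D$. It is planar, contains $4^{D-i}$ gadgets of order $i$, and has $4^D+2(4^D-1)/3$ edges. By induction from the top, the first terminal of each gadget of order $i$ is connected to the first terminal of the network through edges of demand greater than $2^i$. So the demands are single-peaked.

Put unit capacity on the base edges. A gadget of order $i$ then carries $2^i$ units between its terminals. Its four sides form a ring that carries $2^{i-1}$ units each way around, which restores either added edge. Therefore $0<Z\le4^D$.

Now take any solution $x$ of (2.3). Replace each traversal of an added edge by a path of base edges of the same cost. Inserting visits cannot decrease any $A_{uv}$. Hence, for every gadget of order $i\ge1$,

$$\sum_Px_P\min\{h,A_{ab}(P)\}\ge2^i.\tag{6.1}$$

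Fix one of the modified walks $P$. For each gadget, let $\nu$ be the maximum flow between its terminals, inside the gadget, under the capacities $t_e(P)$. If its sides have values $\nu_1,\dots,\nu_4$ in the order listed, then

$$\nu=\min\{\nu_1,\nu_2\}+\min\{\nu_3,\nu_4\}.$$

Minimum cuts in the first two sides together separate $a$ from $b$ in the graph of all base edges. The same holds for the last two sides. Every segment crosses both cuts, so

$$\mu:=\min\{h,A_{ab}(P)\}\le\min\{\nu_1+\nu_2,\ \nu_3+\nu_4\}.$$

For $\theta>0$, put

$$\Delta(\theta)=\sum_{l=1}^4\min\{\nu_l,\theta\}-2\min\{\nu,\theta\}.$$

The function $\min\{\cdot,\theta\}$ is nondecreasing and subadditive, so $\Delta(\theta)\ge0$. Suppose $\theta\le\mu/2$. Then the larger of $\nu_1,\nu_2$ and the larger of $\nu_3,\nu_4$ each contribute $\theta$ to the sum. The other two terms contribute at least $\min\{\nu,\theta\}$. Thus $\Delta(\theta)\ge\theta$.

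Let $L=\lfloor\log h\rfloor$ and $\varphi(t)=\sum_{k=0}^{L-1}\min\{t,2^k\}$. Either $\mu=0$, or $2\le\mu\le h$ and one of these powers of two lies in $(\mu/4,\mu/2]$. In both cases,

$$\sum_{l=1}^4\varphi(\nu_l)\ge2\varphi(\nu)+\mu/4.$$

Multiply this inequality by $2^{i-1}$ for each gadget of order $i$, and add over all gadgets of positive order. The terms for intermediate orders cancel. Since $\varphi(t)\le Lt$, we obtain

$$L\,c(P)\ge\sum_{e\text{ base}}\varphi(t_e(P))\ge\sum_{i=1}^D2^{i-3}\sum_{\text{gadgets of order }i}\min\{h,A_{ab}(P)\}.$$

Finally, multiply by $x_P$, sum over $P$, and use (6.1):

$$L\sum_Px_Pc(P)\ge\sum_{i=1}^D2^{i-3}\,4^{D-i}\,2^i=\frac{D\,4^D}8.\qquad■$$

On these networks, every $p$-cycle design costs $\Omega(\log m)Z$, while Theorem 5.6 gives $Z_\infty=O(Z)$. After the demands are multiplied by $q$, the same separation holds for integral designs. Together with Theorem 5.1, the construction also shows that the worst-case value of $Z_2^I/Z$ is $\Theta(\log m)$.

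**Remark 2.** Lemma 5.2 gives $Z_2\le Z+\sum_ec_ed_e$, using simple cycles alone. With divisible bandwidth, $p$-cycles can therefore lose a large factor only when the optimal mesh spare capacity costs much less than the working capacity. This is consistent with their good performance in experiments.

## 7. Conclusion

For single failures and line restoration, the linear cutset model estimates the cost of an integral preconfigured network within a factor $O(\log\log m)$, provided routes may revisit intermediate nodes. Two freedoms are needed for this bound. Requiring simple routes can cost a factor $\Omega(\sqrt m)$, and limiting each walk to two routes per failure can cost a factor $\Omega(\log m)$.

We have not determined whether $Z_\infty/Z$ is bounded by a constant on all networks. A constant bound in Proposition 4.4 would suffice. We have also placed no limit on the length of a route. Controlling both route length and capacity is a natural next problem.
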